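\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A Kraft Inequality for mmWave Beam Alignment with a Few Randomized Beam Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bandit algorithms for beam alignment (BA) try to find the best of $N$ beams from received signal strength (RSS) without widening the beam. Their guarantees rest on structural assumptions about the channel. This paper shows that the required structure can be built into the beam, and determines its price. We consider a static channel, thermal noise and independent log-normal shadowing of known variances, and fixed accuracy and confidence. The codebook is drawn independently of the channel. It has $m$ beam shapes, each steered over the DFT grid and each giving up at most a fraction $\varepsilon$ of the array gain. We prove that if such a scheme needs at most $cN/2^j$ probes at signal-to-noise ratio (SNR) $\rho_j$ on single-path channels, then $\sum_j2^j/\rho_j\le m\varepsilon$ and $\max_j2^j/\rho_j\le\varepsilon$. Conversely, let $m\le\log_2(N/3)$ and $\varepsilon\le1/\log_2(2m)$. Then any thresholds that satisfy these inequalities are attained by phase-only shapes on \emph{every} channel vector with SNR $\rho\ge1$, up to a constant factor and an additive $O(\varepsilon^{-1}K\log N\log\log N)$ probes. Here $K$ is the ratio of total channel power to best-beam power, and $K=O(L^2)$ for any $L$ paths. In particular, $O(\varepsilon^{-1}\log N\,(N/(m\rho)+K\log\log N))$ probes suffice without knowledge of $\rho$ or $K$, even for $m=1$. For $\varepsilon\ge N^{-1/3}$, the first term cannot be improved uniformly in $\rho$ by more than a constant factor.

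\begin{flushleft}
\textbf{\it Index Terms} -- mmWave, beam alignment, correlation structure, phase mask, Kraft inequality, best-arm identification.
\end{flushleft}
\end{abstract}

\section{Introduction}

A millimeter-wave (mmWave) link works only after its narrow beam has been pointed in a good direction. Scanning all $N$ directions is slow for large arrays. Hierarchical and compressive methods avoid the scan by using many additional beam patterns, most of which have little gain.

Wu \emph{et al.} \cite{wu} asked whether the scan can be avoided with the narrow data beams alone and with only RSS feedback. They observed that a probe of one beam carries information about nearby beams, and they used this \emph{correlation structure} to guide a tree search. Their simulations find the best of 512 beams in about 40 probes. Their analysis bounds the regret under smoothness assumptions, but it does not give the number of probes as a function of the array size, the SNR and the channel.

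For the discrete Fourier transform (DFT) codebook, no sublinear bound holds for all channels. A single path that lies on the DFT grid is invisible to all beams but one. Off the grid, the sidelobes of different paths add as complex numbers and may cancel. Thus the correlation structure is a property of some channels only. Can it be guaranteed for all channels by a slight change of the beam, and how much search time does a given sacrifice of gain buy?

We answer both questions. We multiply the DFT beams by a weak random phase mask, which moves at most a fraction $\varepsilon$ of the power into sidelobes at all angular scales. Whatever the channel is, it is unlikely to cancel these sidelobes at any scale, so they lead a search to the best beam. Sidelobes of a given level help mainly at one SNR. Different SNRs therefore compete for the same power, as codewords of different lengths compete for the leaves of a binary tree, and the resulting constraint has the form of Kraft's inequality.

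The contributions are listed below. All concern the model of Section \ref{sec:model}, in which the channel is static and independent of the random codebook, and the accuracy and confidence are fixed. The positive results assume $m\le\log_2(N/3)$ beam shapes and $\varepsilon\le1/\log_2(2m)$. For one shape, this allows every $\varepsilon\in(0,1]$.
\begin{itemize}
\item We prove that the masks give every channel vector a correlation structure at all scales at once, with any prescribed confidence (Theorem \ref{thm:structure}).
\item We characterize the achievable curves of latency against SNR $\rho\ge1$ by a Kraft inequality (Theorems \ref{thm:upper} and \ref{thm:lower}). The characterization holds up to constant factors and an additive $O(\varepsilon^{-1}K\log N\log\log N)$ probes, where $K$ is the ratio of total channel power to best-beam power.
\item For a codebook that must serve all SNRs, we obtain the noise-limited latency $N\log N/(m\varepsilon\rho)$. For $\varepsilon\ge N^{-1/3}$ no scheme improves this order uniformly in $\rho$ (Corollary \ref{cor:rate}).
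\item For one phase-only shape and $\varepsilon\ge N^{-1/4}$, we show that the additive term is necessary apart from its factor $\log\log N$ (Theorem \ref{thm:spread}). We also prove $K=O(L^2)$ for $L$ paths with arbitrary gains and angles (Proposition \ref{prop:paths}).
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the problem. Section \ref{sec:alg} constructs the codebook and the algorithm. Section \ref{sec:analysis} states the latency bounds, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}

Bandit approaches keep the codebook fixed and assume structure in the rewards. Hashemi \emph{et al.} \cite{hashemi} and Ghosh \emph{et al.} \cite{ghosh} assume unimodality. Wu \emph{et al.} \cite{wu} assume a weak Lipschitz condition and adapt the tree search of \cite{hoo}. Wei \emph{et al.} \cite{wei} assume sparse and locally similar rewards, and probe groups of neighboring beams. Qin \emph{et al.} \cite{qin} fit a parametric multipath model under curvature or identifiability conditions. We assume no structure. The channel enters our bound only through its SNR and the ratio $K$.

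Other approaches use many beam patterns. Hierarchical codebooks have about $\log_2N$ beam widths \cite{xiao}, and their behavior in noise has been analyzed for a single path \cite{liu,chiu}. The closest guarantee for RSS and phase-only beams is that of Hassanieh \emph{et al.} \cite{agile}. For prime $N$, they identify a channel with $K$ nonzero DFT coefficients of comparable size from $O(K\log N)$ noiseless magnitudes, and they also give estimates for non-sparse channels. They use multi-armed beams that are redrawn in every hashing round. Related compressive methods appear in \cite{rasekh,linakos}, and Myers \emph{et al.} \cite{swift} generate coherent training from circulant shifts of one sequence. With such low-gain beams, the count $O(K\log N)$ is smaller than our additive term. Our results concern what those works leave open: the dependence on the SNR, on the number of shapes and on the gain of the probing beams, together with a converse.

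Several ingredients are classical. Ruze \cite{ruze} computed how random phase errors move power from the main lobe into the \emph{average} sidelobe pattern. Irregular patterns of commercial arrays have been used for sector selection \cite{steinmetzer}, and masked Fourier magnitudes are known as coded diffraction patterns \cite{cdp}. Bounding a dyadic search by Parseval's identity follows the idea in \cite{km}. We also use median elimination \cite{evendar}, the change-of-measure method of \cite{auer}, and Stein's identities \cite{stein,bellec}. The main new step is a lower bound on the sidelobes of one \emph{realized} mask that survives interference from an arbitrary channel.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Beam Alignment Model}

As in \cite{wu}, the transmitter has a uniform linear array and the receiver is quasi-omnidirectional. Let $N\ge24$ be the number of antennas, let $J=\lfloor\log_2(N/3)\rfloor$, and write $\iota=\sqrt{-1}$. The DFT beams are
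\[
\ff_i=N^{-1/2}\big(e^{2\pi\iota in/N}\big)_{n=0}^{N-1},\qquad i\in\mathbb{Z}_N .
\]
The channel is an arbitrary fixed vector $\bh\in\mathbb{C}^N\setminus\{0\}$, normalized so that the noise power is one. A unit-norm beam $\bw$ has \emph{gain} $\lambda(\bw)=|\bh^H\bw|^2$. Probing it returns the RSS
\begin{equation}\label{eq:rss}
r=\big|e^{\chi/2}\,\bh^H\bw+z\big|^2,\qquad \chi\sim\mathcal N(0,\sigma^2),\quad z\sim\mathcal{CN}(0,1).
\end{equation}
The shadowing $\chi$ and the noise $z$ are independent of each other and across probes. The parameter $\sigma\ge0$ is known.

Put $x_i=\bh^H\ff_i$, and let $i^\star$ maximize $|x_i|$. The \emph{SNR} and the \emph{spread} of the channel are
\[
\rho=|x_{i^\star}|^2,\qquad K=\|\bh\|^2/\rho\in[1,N].
\]
Thus $\rho$ is the SNR after beamforming, and $K$ is the effective number of occupied beams.

\begin{definition}
\textbf{(Beam shape)} A shape is a vector $\bd\in\mathbb{C}^N$ with $\|\bd\|^2=N$. Its beams are $\diag(\bd)\ff_i$, $i\in\mathbb{Z}_N$. Its pattern is $q_k(\bd)=|\ff_k^H\diag(\bd)\ff_0|^2$, and its \emph{loss} is
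\[
1-q_0(\bd)=\sum_{k\ne0}q_k(\bd).
\]
The shape is \emph{phase-only} if $|d_n|=1$ for all $n$.
\end{definition}

The DFT codebook has one shape, of loss zero. A hierarchical codebook whose layers are grid shifts of one pattern has one shape per layer. The $N$ beams of a phase-only shape are orthonormal, so their gains sum to $K\rho$.

\subsection{Problem Formulation}

\begin{definition}
\textbf{(Scheme and latency)} An $(m,\varepsilon)$-scheme first draws at most $m$ shapes, each of loss at most $\varepsilon$, from a distribution that does not depend on $\bh$. Its policy then probes their beams adaptively, stops, and outputs one of these beams, $\hat\bw$. Fix an accuracy $\Delta\in(0,1/2]$ and a risk $\delta\in(0,1/3]$. The \emph{latency} $T(\bh)$ is the least integer $T$ such that, with probability at least $1-\delta$, the scheme stops within $T$ probes and $\lambda(\hat\bw)\ge(1-\Delta)\rho$. It is infinite if there is no such $T$.
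\end{definition}

The benchmark is the best \emph{unmodified} DFT beam. The probability includes the draw of the shapes. Constants in $O(\cdot)$ depend only on $\sigma$, $\delta$ and $\Delta$.

We describe a design target by thresholds $\rho_1,\dots,\rho_J\in(0,\infty]$. The target is a latency of order $N/2^j$ whenever $\rho\ge\rho_j$, and $\rho_j=\infty$ imposes no requirement. The problem is to decide which targets are achievable. The answer will be given by the \emph{Kraft condition}
\begin{equation}\label{eq:kraft}
\sum_{j=1}^J\frac{2^j}{\rho_j}\le m\varepsilon,\qquad\quad \max_{1\le j\le J}\frac{2^j}{\rho_j}\le\varepsilon .
\end{equation}

\section{Fast Beam Alignment}\label{sec:alg}

Throughout this section, the thresholds satisfy \eqref{eq:kraft} and
\begin{equation}\label{eq:range}
1\le m\le J,\qquad 0<\varepsilon\le1/\log_2(2m).
\end{equation}
We use the constants $\beta=\delta/20$, $\gamma=2^{-16}\beta\Delta^2$ and $\eta=2^{-19}\beta$.

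\subsection{Codebook}

For each scale $j=0,\dots,J$, define a sidelobe power $p_j$, an amplitude $a_j$ and a level $\tau_j$ by
\begin{equation}\label{eq:powers}
p_j=\gamma\max\Big\{\frac{m\varepsilon}{J+1},\ \max_{1\le l\le J}2^{-|l-j|/2}\,\frac{2^l}{\rho_l}\Big\},\qquad
a_j^2=\frac{p_j}{2^{j+1}},\qquad \tau_j=\eta^2a_j^2 .
\end{equation}
Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, condition \eqref{eq:kraft} gives
\begin{equation}\label{eq:pfacts}
p_j\le\gamma\varepsilon,\qquad \sum_{j=0}^Jp_j\le7\gamma m\varepsilon,\qquad \sqrt2\le\frac{\tau_j}{\tau_{j+1}}\le2\sqrt2 .
\end{equation}
Assign the scales one at a time to $m$ groups, always choosing a group of least total power. Let $g(j)$ be the group of scale $j$. Each group $g$ then has total power $P_g\le8\gamma\varepsilon$.

With independent standard real Gaussians $u_{j,k}$ and $v_{j,k}$, define
\begin{equation}\label{eq:mask}
\xi^{(g)}_n=\sum_{j:\,g(j)=g}a_j\sum_{k=2^j+1}^{3\cdot2^j}\Big(u_{j,k}\cos\frac{2\pi kn}{N}+v_{j,k}\sin\frac{2\pi kn}{N}\Big).
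\end{equation}
This is a stationary Gaussian process on $\mathbb{Z}_N$ with variance $P_g$. Shape $g$ is the phase mask $\bd^{(g)}=(e^{\iota\xi_n^{(g)}})_n$, and its beams are denoted by $\bw_i^{(g)}$. The masks are drawn once. If one of them has loss above $\varepsilon$, the scheme uses the DFT codebook instead, and we count this as a failure. When all $p_j$ are equal, the mask is phase noise with an approximately $1/f$ spectrum.

\subsection{Correlation Structure}

\begin{definition}
\textbf{(Blocks and windows)} Let $s=2^j$. The blocks of scale $j$ are the sets $\{bs,\dots,bs+s-1\}\cap\{0,\dots,N-1\}$, $0\le b<\lceil N/s\rceil$. The \emph{window} of block $b$ consists of the $s$ beams $\bw_i^{(g(j))}$ with $bs+2s\le i<bs+3s$, where $i$ is taken modulo $N$.
\end{definition}

A block of scale $j\ge1$ is the union of at most two blocks of scale $j-1$, called its children. A beam lies in at most two windows of each scale.

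\begin{theorem}\label{thm:structure}
Assume \eqref{eq:kraft} and \eqref{eq:range}. For every $\bh\ne0$, the masks \eqref{eq:mask} have all of the following properties with probability at least $1-3\beta$.
\begin{enumerate}
\item[(a)] Every mask has loss at most $\varepsilon$.
\item[(b)] $\lambda(\bw^{(g)}_{i^\star})\ge(1-\Delta/2)\rho$ for every $g$.
\item[(c)] At every scale $j=0,\dots,J$, at least three quarters of the beams in the window of the block containing $i^\star$ have gain at least $\tau_j\rho$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:structure}.\end{IEEEproof}

The difficulty lies in (c). The gains in a window are nonlinear functions of the Gaussians, and the channel can make them strongly dependent, so the number of weak beams need not concentrate. Moreover, the failure probabilities must be summable over the scales, or further powers of $\log N$ would be lost. The following lemma deals with both issues.

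\begin{lemma}\label{lem:ball}
Let $G$ be a standard Gaussian vector of dimension at least $n$. Let $F_1,\dots,F_n$ be smooth real functions of $G$ with bounded derivatives of every order. Suppose that $a>0$, $na^2\le1$, and for all $k,l,l'\le n$,
\[
\E(\partial_lF_k)^2\le a^2,\qquad \E(\partial_l\partial_{l'}F_k)^2\le a^4 .
\]
Then, for every $0<\eta\le1/64$,
\[
\Pb\Big(\#\{k\le n:\ |F_k|<\eta a,\ \partial_kF_k\ge a/4\}\ge n/8\Big)\le\frac{2^{17}\eta}{\sqrt n}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:ball}.\end{IEEEproof}

\subsection{Prior Knowledge}

The noise power and $\sigma$ are used only in three standard routines.

\begin{lemma}\label{lem:routines}
For $\alpha\in(0,1]$ and $\beta'\in(0,1/2]$ there are routines with the following properties.
\begin{enumerate}
\item[(a)] $\mathrm{Est}(\bw,\alpha,\beta')$ uses $O(\alpha^{-2}\log(1/\beta'))$ probes and returns $\hat\lambda\ge0$. With probability at least $1-\beta'$, $|\hat\lambda-\lambda(\bw)|\le\alpha(1+\lambda(\bw))$.
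\item[(b)] For $u\ge1$, $\mathrm{Test}(\bw,u,\beta')$ uses $O(\log(1/\beta'))$ probes. With probability at least $1-\beta'$, it answers yes if $\lambda(\bw)\ge2u$ and no if $\lambda(\bw)\le u$.
\item[(c)] For a nonempty set $S$ of beams, $\mathrm{Select}(S)$ uses $O(|S|)$ probes. If $\rho\ge1$ and $S$ contains a beam of gain at least $(1-\Delta/2)\rho$, then with probability at least $1-\beta$ it returns a beam of $S$ with gain at least $(1-\Delta)\rho$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:routines}.\end{IEEEproof}

\subsection{Sidelobe-Guided Alignment (SGA) Algorithm}

SGA maintains a guess $\mu$ of the SNR and halves it until a beam of that gain is found. To initialize, it draws $n_0=\lceil8\ln(1/\beta)\rceil$ independent uniform beams of shape $g(J)$ and applies $\mathrm{Est}(\cdot,1/2,\beta/n_0)$ to each. With $\hat\lambda_{\max}$ the largest estimate, it sets $\mu_1=2(1+\hat\lambda_{\max})/\tau_J$. Round $t=1,2,\dots$ uses $\mu=2^{1-t}\mu_1$ and has three phases.

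1. \emph{Entry scale.} Let $j_0(\mu)$ be the largest $j$ with $\tau_j\mu\ge2$. This is the widest scale whose sidelobes would lie above the noise. If there is no such $j$, the round is \emph{exhaustive}: SGA outputs $\mathrm{Select}$ applied to all beams of shape 1, and stops.

2. \emph{Descent.} All blocks of scale $j_0$ are active. For $j=j_0,\dots,0$, put $\ell=j_0-j+1$ and take $n_\ell=\lceil21\ln(\ell^2/\beta)\rceil$ independent votes on each active block of scale $j$. A vote is the result of $\mathrm{Test}(\bw,\tau_j\mu/2,1/8)$ on a uniformly random beam $\bw$ in the window of the block. A block survives if more than half of its votes are yes, and its children then become active.

3. \emph{Terminating condition.} Let $S$ consist of the beams $\bw_i^{(1)}$ for which the block $\{i\}$ of scale 0 survived. If $S\ne\emptyset$, compute $\hat\bw=\mathrm{Select}(S)$, and stop with output $\hat\bw$ if $\mathrm{Test}(\hat\bw,\mu,\beta/t^2)$ answers yes. Otherwise go to the next round.

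The algorithm is not given $\rho$, $K$ or the number of paths.

\section{Latency Performance Analysis}\label{sec:analysis}

\subsection{The Kraft Condition Is Sufficient}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:kraft} and \eqref{eq:range}, and put $\rho_0=1$. SGA is an $(m,\varepsilon)$-scheme with phase-only shapes. For every $j\in\{0,\dots,J\}$ and every channel $\bh$ with SNR $\rho\ge\rho_j$,
\begin{equation}\label{eq:upper}
T(\bh)\le C\Big(\frac{N}{2^j}+\frac{K}{\varepsilon}\log N\log\log N\Big),
\end{equation}
where $C$ depends only on $\sigma$, $\delta$ and $\Delta$. The same bound holds if DFT beams are used in place of shape 1 in $\mathrm{Select}$ and in the final test.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:upper}.\end{IEEEproof}

\begin{remark}
The second version uses one more shape, namely the unmasked one. It returns the optimal DFT beam $\ff_{i^\star}$ with probability at least $1-\delta$ whenever all other DFT beams have gain below $(1-\Delta)\rho$. This is the identification problem of \cite{wu}.
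\end{remark}

\subsection{The Kraft Condition Is Necessary}

The converse needs only the single-path channels $\sqrt\rho\,\ff_\theta$, $\theta\in\mathbb Z_N$, which have $K=1$. The shapes need not be phase-only, and \eqref{eq:range} is not assumed. Define
\begin{equation}\label{eq:I}
I(\rho)=\max_{\bd}\ \sum_{k\ne0}\min\{1,(\rho\,q_k(\bd))^2\},
\end{equation}
where the maximum is over the shapes in the codebook. This quantity measures how many directions one probe can examine through its sidelobes.

\begin{lemma}\label{lem:info}
Suppose that, for every $\theta$, a scheme run on $\sqrt\rho\,\ff_\theta$ stops within $T$ probes with $|\ff_\theta^H\hat\bw|^2\ge1/5$, with probability at least $1/2$. Then
\[
T\,\big(1+\E I(\rho)\big)\ge e^{-2\sigma^2}N/32 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

Let $T_1(\rho)=\max_\theta T(\sqrt\rho\,\ff_\theta)$ and $c=2^{-10}e^{-2\sigma^2}$.

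\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $0\le\varepsilon\le1$. If an $(m,\varepsilon)$-scheme satisfies $T_1(\rho_j)\le cN/2^j$ for every $j\in\{1,\dots,J\}$ with $\rho_j<\infty$, then \eqref{eq:kraft} holds. This remains true if the policy is told the SNR after the shapes have been drawn.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

Treating all SNRs alike gives an explicit trade-off between latency, gain loss and the number of shapes.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] There is a phase-only $(m,\varepsilon)$-scheme such that, for every channel with $\rho\ge1$,
\begin{equation}\label{eq:rate}
T(\bh)=O\Big(\frac{\log N}{\varepsilon}\Big(\frac{N}{m\rho}+K\log\log N\Big)\Big).
\end{equation}
\item[(b)] Every $(m,\varepsilon)$-scheme has
\[
T_1(\rho)>\frac{c}{4}\cdot\frac{NJ}{m\varepsilon\rho}
\]
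for at least three quarters of the SNRs $\rho=2^jJ/(4m\varepsilon)$, $j=1,\dots,J$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For (a), take $\rho_j=2^jJ/(m\varepsilon)$ for $j\ge1$, and apply Theorem \ref{thm:upper} with the largest $j\ge0$ such that $\rho\ge\rho_j$. Either $j=J$ and $N/2^j<6$, or $\rho<\rho_{j+1}$ and $2^{-j}<2J/(m\varepsilon\rho)$. For (b), use as thresholds those listed SNRs at which the inequality fails, and set the other thresholds to $\infty$. Each finite threshold contributes $4m\varepsilon/J$ to the sum in \eqref{eq:kraft}. By Theorem \ref{thm:lower} there are at most $J/4$ of them.
\end{IEEEproof}

\begin{remark}
At least $J/4-1$ of the SNRs in (b) have $j\le J/2$. There the lower bound exceeds $c\sqrt N$, which dominates the additive term for $K=1$ when $\varepsilon\ge N^{-1/3}$ and $N$ is large. So the first term of \eqref{eq:rate} cannot be improved uniformly in $\rho$ by more than a constant factor. Its factor $(\log N)/m$ is the cost of serving all SNRs with $m$ shapes. If only one SNR $\rho$ matters, Theorem \ref{thm:upper} with at most one finite threshold replaces this term by $O(N/(\varepsilon\rho))$, using a single shape.
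\end{remark}

\begin{remark}
The DFT codebook has $I\equiv0$, so by Lemma \ref{lem:info} it needs $\Omega(N)$ probes at every SNR. Any single deterministic phase-only shape has the same defect, because its beams are orthonormal and the channel may be a multiple of one of them. Randomization is therefore necessary for one phase-only shape to serve every channel vector.
\end{remark}

\subsection{Dependence on Multipath}

The additive term does not disappear at high SNR.

\begin{theorem}\label{thm:spread}
Let $N$ exceed an absolute constant, and let $N^{-1/4}\le\varepsilon\le1$. Consider any $(1,\varepsilon)$-scheme with a phase-only shape, and any $\rho_{\min}>0$. For at least half of the powers of two $\kappa\in[1,\sqrt N]$, there is a channel with $\rho\ge\rho_{\min}$, $K\le8\kappa$ and
\[
T(\bh)\ge\frac{\kappa\log_2N}{544\,\varepsilon}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:spread}.\end{IEEEproof}

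The channels in Theorem \ref{thm:spread} consist of one path and diffuse scattering. For the sparse channels of \cite{wu}, the spread is bounded independently of $N$.

\begin{proposition}\label{prop:paths}
Let $h_n=\sum_{l=1}^L\alpha_le^{\iota\vartheta_ln}$, with arbitrary $\alpha_l\in\mathbb{C}$ and $\vartheta_l\in\mathbb{R}$, and suppose $\bh\ne0$. Then $K\le C_0L^2$ for an absolute constant $C_0$. If all paths lie on the DFT grid, then $K\le L$.
\end{proposition}
\begin{IEEEproof}See Appendix \ref{app:paths}.\end{IEEEproof}

Hence one random phase-only shape of loss at most $\varepsilon$ aligns any given $L$-path channel with $\rho\ge1$ in $O(\varepsilon^{-1}\log N\,(N/\rho+L^2\log\log N))$ probes. No dominant path and no angular separation are required.

\section{Conclusion}\label{sec:conclusion}

For static channels, the correlation structure used in bandit BA can be created by a weak random phase mask. In the range \eqref{eq:range}, the resulting trade-off among latency, SNR, gain loss and the number of shapes is described by the Kraft condition \eqref{eq:kraft}, up to constants and an additive multipath term. The results are order bounds. The constants in the proofs are large, and no simulations are reported. It remains open whether the factor $\log\log N$ is needed, and how the multipath term depends on $m$ for $m\ge2$. Quantized phase shifters and time-varying channels are not treated.

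\appendix

\subsection{Proof of Lemma \ref{lem:ball}}\label{app:ball}

All sums and gradients below involve only the first $n$ coordinates. For a Lipschitz field $V=(V_1,\dots,V_n)$, put $D(V)=\sum_k(G_kV_k-\partial_kV_k)$. For Lipschitz $f$, Stein's first- and second-order identities \cite{stein,bellec} state that
\begin{align}
\E[fD(V)]&=\E[\nabla f\cdot V],\label{eq:stein1}\\
\E D(V)^2&=\E|V|^2+\E\sum_{k,l}\partial_lV_k\,\partial_kV_l\ \le\ \E|V|^2+\E\sum_{k,l}(\partial_lV_k)^2.\label{eq:stein2}
\end{align}
Any further coordinates of $G$ are handled by conditioning.

Let $\psi(t)=\max\{-1,\min\{t,1\}\}$ and $\varphi(t)=\max\{0,\min\{t,1\}\}$. Define
\[
V_k=\psi\Big(\frac{F_k}{\eta a}\Big)\,\varphi\Big(\frac{4\partial_kF_k}{a}\Big),\qquad U_k=\mathbf 1\{|F_k|<\eta a\}.
\]
Almost everywhere,
\begin{equation}\label{eq:dV}
\partial_lV_k=\frac{U_k\,\partial_lF_k}{\eta a}\,\varphi\Big(\frac{4\partial_kF_k}{a}\Big)+e_{kl},\qquad |e_{kl}|\le\frac4a|\partial_l\partial_kF_k| .
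\end{equation}

\textbf{Step 1: Bounding the count by $D(V)$.} Let $M$ be the count in the lemma. For $l=k$, the first term of \eqref{eq:dV} is nonnegative, and it is at least $1/(4\eta)$ when $k$ is counted by $M$. Since $|V_k|\le1$,
\begin{equation}\label{eq:M}
\frac{M}{4\eta}\le n+W+|D(V)|,\qquad W=\Big(\sum_k|G_k|-n\Big)_++\frac4a\sum_k|\partial_k^2F_k| .
\end{equation}
The mean and the variance of $\sum_k|G_k|$ are both at most $n$. Hence $\E W\le\sqrt n+4na\le5\sqrt n$.

\textbf{Step 2: Bounding the gradient where $F_k$ is small.} Apply \eqref{eq:stein1} with $f=\psi(F_k/(\eta a))$ and the field $\nabla F_k$. By $|f|\le1$ and \eqref{eq:stein2},
\[
\frac{\E[U_k|\nabla F_k|^2]}{\eta a}=\E[fD(\nabla F_k)]\le(na^2+n^2a^4)^{1/2}\le a\sqrt{2n}.
\]

\textbf{Step 3: Bounding $D(V)$.} By \eqref{eq:stein2}, \eqref{eq:dV} and Step 2,
\[
\E D(V)^2\le n+\frac{2}{\eta^2a^2}\sum_k\E[U_k|\nabla F_k|^2]+32n^2a^2
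\le33n+\frac{2\sqrt2\,n^{3/2}}{\eta}\le\frac{4n^{3/2}}{\eta}.
\]
If $M\ge n/8$, then \eqref{eq:M} and $\eta\le1/64$ give $W+|D(V)|\ge n/(64\eta)$. One of the two terms is then at least $n/(128\eta)$. By Markov's inequality, this has probability at most $640\eta/\sqrt n+2^{16}\eta/\sqrt n\le2^{17}\eta/\sqrt n$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:structure}}\label{app:structure}

\textbf{Step 1: The loss.} Let $Q_g=N^{-1}\sum_n(\xi_n^{(g)})^2$. The loss of mask $g$ is the empirical variance of the numbers $e^{\iota\xi^{(g)}_n}$. It is therefore at most $N^{-1}\sum_n|e^{\iota\xi_n^{(g)}}-1|^2\le Q_g$.

The covariance function of $\xi^{(g)}$ is $\sum_{g(j)=g}c_j$, where $c_j(n)=a_j^2\sum_k\cos(2\pi kn/N)$. The $2^{j+1}$ frequencies of scale $j$ are distinct modulo $N$. So the root mean square of $c_j$ over $\mathbb Z_N$ is at most $a_j^22^{(j+1)/2}=p_j2^{-(j+1)/2}$. For a stationary Gaussian process, $\operatorname{Var}Q_g$ is twice the mean square of the covariance function. Consequently,
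\[
\E\max_gQ_g\le\max_gP_g+\sum_g\sqrt{\operatorname{Var}Q_g}\le8\gamma\varepsilon+\sum_jp_j2^{-j/2}\le12\gamma\varepsilon .
\]
Thus (a) fails with probability at most $12\gamma\le\beta$.

\textbf{Step 2: Moments and derivatives.} Properties (b) and (c) are invariant under scaling of $\bh$, so assume $x_{i^\star}=1$. Fix $g$ and write $y_i=\bh^H\bw_i^{(g)}$. Expand $e^{\iota\xi^{(g)}_n}=\sum_{k\in\mathbb Z_N}\hat d_ke^{2\pi\iota kn/N}$. Then $y_i=\sum_k\hat d_kx_{i+k}$ and $\sum_k|\hat d_k|^2=1$. Stationarity gives $\E[\hat d_k\overline{\hat d_{k'}}]=0$ for $k\ne k'$. Hence
\begin{equation}\label{eq:mom}
\E|y_i|^2=\sum_k\E|\hat d_k|^2\,|x_{i+k}|^2\le1,\qquad \E y_i=e^{-P_g/2}x_i .
\end{equation}
For $g(j)=g$, differentiation gives
\begin{equation}\label{eq:der}
\frac{\partial y_i}{\partial u_{j,k}}=\frac{\iota a_j}{2}(y_{i+k}+y_{i-k}),\qquad
\frac{\partial y_i}{\partial v_{j,k}}=\frac{a_j}{2}(y_{i+k}-y_{i-k}).
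\end{equation}
Since $|y_i|\le\|\bh\|$, the derivatives of every order are bounded.

\textbf{Step 3: The main lobe.} For a smooth real Lipschitz function $F$ of a standard Gaussian vector and $\nu\ge2$, the Maurey--Pisier inequality \cite{pisier} gives
\[
\|F-\E F\|_\nu\le\tfrac\pi2\,\|Z\|_\nu\,\big\||\nabla F|\big\|_\nu\le2\sqrt\nu\,\big\||\nabla F|\big\|_\nu,\qquad Z\sim\mathcal N(0,1).
\]
Take $\nu=2\log_2(2m)$, so that $\nu P_g\le16\gamma$ by \eqref{eq:range}. Let $Y=\max_i\|y_i\|_\nu<\infty$. By \eqref{eq:der},
\[
|\nabla y_i|^2=\sum_{j:\,g(j)=g}\sum_k\frac{a_j^2}{2}\big(|y_{i+k}|^2+|y_{i-k}|^2\big),
\]
so $\||\nabla y_i|\|_\nu\le\sqrt{P_g}\,Y$. Applying the inequality to the real and imaginary parts yields $\|y_i-\E y_i\|_\nu\le16\sqrt\gamma\,Y$. Thus $Y\le1+16\sqrt\gamma\,Y$, and hence $Y\le2$. By Markov's inequality,
\[
\Pb\big(|y_{i^\star}-\E y_{i^\star}|>\Delta/8\big)\le(256\sqrt\gamma/\Delta)^\nu=\beta^{1+\log_2m}\le\beta/m .
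\]
Also $\E y_{i^\star}\ge1-4\gamma\ge1-\Delta/8$. So, with probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\re y_{i^\star}\ge1-\Delta/4\quad\text{for all $m$ masks}.
\end{equation}
This implies (b).

\textbf{Step 4: The windows.} Fix $j$, put $s=2^j$, and use the mask $g(j)$. The window of the block containing $i^\star$ has indices $i^\star+k$ for $s$ distinct integers $k\in[s+1,3s-1]$. For each such $k$, pair the coordinate $u_{j,k}$ with the function $\im y_{i^\star+k}$, and pair $v_{j,k}$ with $-\re y_{i^\star+k}$. This gives $n=2s$ pairs. By \eqref{eq:mom} and \eqref{eq:der}, they satisfy the hypotheses of Lemma \ref{lem:ball} with $a=a_j$, since $na^2=p_j\le1$.

Equation \eqref{eq:der} also gives an identity in which the rest of the channel cancels:
\begin{equation}\label{eq:key}
\frac{\partial\,\im y_{i^\star+k}}{\partial u_{j,k}}+\frac{\partial\,(-\re y_{i^\star+k})}{\partial v_{j,k}}=a_j\re y_{i^\star}.
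\end{equation}
Under \eqref{eq:main}, one of these two derivatives is at least $a_j/4$. Every beam of the window with $|y_{i^\star+k}|<\eta a_j$ then contributes at least one to the count in Lemma \ref{lem:ball}. If (c) fails at scale $j$, there are more than $s/4=n/8$ such beams. Therefore
\[
\Pb\big(\text{\eqref{eq:main} holds and (c) fails}\big)\le\sum_{j\ge0}\frac{2^{17}\eta}{2^{(j+1)/2}}\le2^{19}\eta=\beta .
\]
Adding the failure probabilities of Steps 1, 3 and 4 proves the theorem. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:routines}}\label{app:routines}

Write $\lambda=\lambda(\bw)$. From \eqref{eq:rss},
\[
\E r=e^{\sigma^2/2}\lambda+1,\qquad \E r^2=e^{2\sigma^2}\lambda^2+4e^{\sigma^2/2}\lambda+2 .
\]
So $e^{-\sigma^2/2}(r-1)$ has mean $\lambda$ and variance at most $2e^{\sigma^2}(1+\lambda)^2$. By Chebyshev's inequality, an average of $\lceil8e^{\sigma^2}/\alpha^2\rceil$ samples has the accuracy in (a) with probability at least $3/4$. The positive part of the median of $O(\log(1/\beta'))$ such averages proves (a).

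For (b), run $\mathrm{Est}(\bw,1/8,\beta')$ and answer yes if $\hat\lambda\ge3u/2$. An accurate estimate is at least $13u/8$ when $\lambda\ge2u$, and at most $5u/4$ when $\lambda\le u$.

For (c), apply median elimination \cite{evendar} to the values $\ln(1+\lambda)$. Put $\alpha_t=(\Delta/112)(7/8)^t$ and $\beta_t=2^{-t}\beta/3$. In stage $t\ge1$, run $\mathrm{Est}(\cdot,\alpha_t/2,\beta_t)$ on each remaining beam and keep the half with the larger estimates, rounding up. Stop when one beam remains. The total cost is $O(|S|\sum_tt\,2^{-t}(8/7)^{2t})=O(|S|)$.

An accurate estimate determines $\ln(1+\lambda)$ to within $\alpha_t$. The best remaining value can thus drop by more than $2\alpha_t$ only if its own estimate is inaccurate, or if at least half of all estimates are. By Markov's inequality this has probability at most $3\beta_t$. With probability at least $1-\beta$, the total drop is at most $\sum_t2\alpha_t=\Delta/8$. Since $\rho\ge1$, the output then has gain at least
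\[
(1-\Delta/8)(1-\Delta/2)\rho-\Delta/8\ge(1-\Delta)\rho .
\]
\hfill\IEEEQED

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By \eqref{eq:kraft}, every threshold is at least 1, so $\rho\ge1$. Fix masks that satisfy the conclusions of Theorem \ref{thm:structure}.

\textbf{Step 1: Initialization.} Since $2^J>N/6$, more than $N/8$ beams of shape $g(J)$ have gain at least $\tau_J\rho$. With probability at least $1-2\beta$, one of them is drawn and all $n_0$ estimates are accurate. Every gain is at most $K\rho\le N\rho$, so in that case
\[
\rho\le\mu_1\le6N\rho/\tau_J .
\]
Fix such a $\mu_1$. Let $\mathcal R$ be the set of rounds with $\mu>\rho/8$, omitting those after the first exhaustive round. By \eqref{eq:powers}, $|\mathcal R|=O(\log(N/\varepsilon))$. For the analysis, run all rounds in $\mathcal R$ with fresh randomness, whether or not SGA has already stopped.

\textbf{Step 2: Votes.} In a round with guess $\mu$, call a block of scale $l\le j_0$ \emph{bright} if at least $3/4$ of its window has gain at least $\tau_l\mu$. Call it \emph{dark} if at most $1/4$ of its window has gain above $\tau_l\mu/2$. By \eqref{eq:pfacts}, $\tau_l\mu/2\ge1$, so Lemma \ref{lem:routines}(b) applies. A vote is yes with probability at least $21/32$ for a bright block, and at most $11/32$ for a dark block. By Hoeffding's inequality, an active bright block at depth $\ell$ is discarded with probability at most $e^{-n_\ell/21}\le\beta/\ell^2$. The same bound holds for the survival of an active dark block.

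\textbf{Step 3: Correctness.} At most three rounds in $\mathcal R$ have $\mu\le\rho$. If such a round is not exhaustive, then every block containing $i^\star$ is bright, by Theorem \ref{thm:structure}(c). Thus $\{i^\star\}$ survives with probability at least $1-2\beta$. By Theorem \ref{thm:structure}(b) and Lemma \ref{lem:routines}(c), the selected beam then has gain at least $(1-\Delta)\rho$, except with probability $\beta$. An exhaustive round likewise selects such a beam except with probability $\beta$. All final tests behave as in Lemma \ref{lem:routines}(b), except with probability $\sum_t\beta/t^2\le2\beta$.

These failures have total probability at most $12\beta$. Suppose that none occurs. If SGA stops in a non-exhaustive round with $\mu>\rho$, the final test ensures $\lambda(\hat\bw)>\mu>\rho$. If it stops in any other round of $\mathcal R$, then $\lambda(\hat\bw)\ge(1-\Delta)\rho$. It does stop within $\mathcal R$: the last round is either exhaustive or has $\mu\le\rho/4$, and in the second case the selected beam has gain at least $\rho/2\ge2\mu$.

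\textbf{Step 4: Counting blocks that are not dark.} Fix a non-exhaustive round, and let $H_l$ be the number of blocks of scale $l$ that are not dark. By \eqref{eq:powers}, $\tau_l\ge\kappa_0/2^l$, where $\kappa_0=\eta^2\gamma m\varepsilon/(2(J+1))$. Each beam lies in at most two windows of a scale, so
\[
H_l\le\frac{8}{2^l}\sum_{g=1}^m\sum_{i}\mathbf 1\big\{2^l\lambda(\bw_i^{(g)})>\kappa_0\mu/2\big\}.
\]
Now use $\sum_{l:\,2^l>u}2^{-l}\le2/u$ and $\sum_i\lambda(\bw_i^{(g)})=K\rho$. This gives
\begin{equation}\label{eq:H}
H:=\sum_lH_l\le\frac{32mK\rho}{\kappa_0\mu}=O\Big(\frac{JK}{\varepsilon}\cdot\frac\rho\mu\Big).
\end{equation}

\textbf{Step 5: Cost of one round.} Let $A_\ell$ be the expected number of active blocks at depth $\ell$. Then $A_1\le2N/2^{j_0}$. By Step 2 and $\beta\le1/4$,
\[
A_{\ell+1}\le2H_{j_0-\ell+1}+A_\ell/2 .
\]
Iterating this inequality yields
\[
\sum_\ell n_\ell A_\ell\le A_1\sum_{\ell\ge1}n_\ell2^{1-\ell}+4n_{J+1}H=O\big(N/2^{j_0}+H\log J\big).
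\]
Each vote costs $O(1)$ probes, and $\E|S|\le A_{j_0+1}$. So the same order bounds the expected cost of the descent and of $\mathrm{Select}$. An exhaustive round costs $O(N)$.

\textbf{Step 6: Summing over rounds.} We have $\sum_{\mathcal R}\rho/\mu\le16$. By \eqref{eq:H}, the terms $H\log J$ sum to $O(\varepsilon^{-1}KJ\log J)$. The final tests cost $O(|\mathcal R|\log(2|\mathcal R|))=O(\varepsilon^{-1}J\log J)$ in total. The terms $N/2^{j_0}$ with $j_0=J$ sum to $O(|\mathcal R|)$.

By \eqref{eq:pfacts}, $j_0(4\mu)>j_0(\mu)$ whenever $j_0(\mu)<J$. So each value $j_0<J$ occurs in at most two rounds, and the remaining terms $N/2^{j_0}$ are bounded by a geometric series. Together with a possible exhaustive round they cost $O(N)$. This is $O(N/2^j)$ if $j<r_0$, where $r_0=\lceil2\log_2(32/(\eta^2\gamma))\rceil$ is a constant.

If $j\ge r_0$, use $\tau_j\ge\eta^2\gamma/(2\rho_j)$. Every round in $\mathcal R$ has $\mu>\rho_j/8$, and so by \eqref{eq:pfacts},
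\[
\tau_{j-r_0}\,\mu\ge2^{r_0/2}\eta^2\gamma/16\ge2 .
\]
Thus no round in $\mathcal R$ is exhaustive, all have $j_0\ge j-r_0$, and the geometric series is again $O(N/2^j)$.

The expected total cost therefore has the order in \eqref{eq:upper}. By Markov's inequality, the cost exceeds $1/\beta$ times its mean with probability at most $\beta$. The overall failure probability is at most $(3+2+12+1)\beta<\delta$.

In $\mathrm{Select}$ and the final test, the only property of shape 1 that was used is Theorem \ref{thm:structure}(b). The DFT beams have this property trivially, which proves the last claim. \hfill\IEEEQED

\subsection{Proofs of Lemma \ref{lem:info} and Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Step 1: One probe.} Let $\mathcal L_\lambda$ be the law of \eqref{eq:rss} for gain $\lambda$. The law $\mathcal L_0$ has density $e^{-r}$. Given $\chi$, put $b=e^\chi\lambda$. The conditional density under $\mathcal L_\lambda$ is
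\[
e^{-r-b}\sum_{k\ge0}\frac{(br)^k}{(k!)^2}\ge e^{-r-b}(1+br).
\]
Since $\ln(1+t)\ge t-t^2/2$ for $t\ge0$, the divergence from $\mathcal L_0$ to this conditional law is at most $b-\E_{\mathcal L_0}[br-b^2r^2/2]=b^2$. Convexity of the divergence gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathcal L_0\,\|\,\mathcal L_\lambda)\le e^{2\sigma^2}\lambda^2 .
\end{equation}

\textbf{Step 2: Proof of Lemma \ref{lem:info}.} Condition on the shapes and on the internal randomness of the policy. Truncate or pad the policy so that it makes exactly $T$ probes. On the channel $\sqrt\rho\,\ff_\theta$, beam $i$ of shape $\bd$ has gain $\rho q_{\theta-i}(\bd)$. Call a probe a \emph{hit for $\theta$} if this gain is at least 1. Let $E_\theta$ be the event that some probe is a hit for $\theta$ or that $|\ff_\theta^H\hat\bw|^2\ge1/5$.

Let $\Pb_\theta$ be the law of the transcript on this channel, and let $\Pb_\emptyset$ be its law when every probe returns pure noise. Let $\Pb'_\theta$ be its law when hits return pure noise and other probes behave as under $\Pb_\theta$. The laws $\Pb_\theta$ and $\Pb'_\theta$ agree on transcripts without hits, so $\Pb_\theta(E_\theta)=\Pb'_\theta(E_\theta)$.

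For each probe, $\sum_\theta\min\{1,(\rho q_{\theta-i})^2\}\le1+I(\rho)$. Also, at most five values of $\theta$ satisfy $|\ff_\theta^H\hat\bw|^2\ge1/5$. By \eqref{eq:kl} and the chain rule,
\[
\sum_\theta\Pb_\emptyset(E_\theta)\le5+T(1+I(\rho)),\qquad
\sum_\theta\mathrm{KL}(\Pb_\emptyset\|\Pb'_\theta)\le e^{2\sigma^2}T(1+I(\rho)).
\]
Apply Pinsker's inequality, and average over $\theta$, the shapes and the internal randomness. With $u=T(1+\E I(\rho))/N$, Jensen's inequality gives
\[
\frac12\le\frac5N+u+e^{\sigma^2}\sqrt{u/2}.
\]
Since $5/N<1/4$, this forces $u\ge e^{-2\sigma^2}/32$, which is the lemma.

\textbf{Step 3: The power budget.} For $q\ge0$ and $\rho'>0$, splitting the sum at $2^l\rho'q=1$ gives two geometric series, and
\[
\sum_{l\in\mathbb Z}\frac{\min\{1,(2^l\rho'q)^2\}}{2^l\rho'}\le4q .
\]
Bound the maximum in \eqref{eq:I} by the sum over the shapes, and use $\sum_{k\ne0}q_k\le\varepsilon$. This proves the first inequality below. The second follows from $\min\{1,t^2\}\le t$.
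\begin{equation}\label{eq:budget}
\sum_{l\in\mathbb Z}\frac{I(2^l\rho')}{2^l\rho'}\le4m\varepsilon,\qquad\quad I(\rho')\le\varepsilon\rho' .
\end{equation}

\textbf{Step 4: Proof of Theorem \ref{thm:lower}.} Success on $\sqrt\rho\,\ff_\theta$ implies $|\ff_\theta^H\hat\bw|^2\ge1/2$. So Lemma \ref{lem:info} applies at each finite $\rho_j$, even if the policy depends on $j$. It gives $1+\E I(\rho_j)\ge2^{j+5}$, and hence $\E I(\rho_j)\ge16\cdot2^j$. The second part of \eqref{eq:budget} now gives $2^j/\rho_j\le\varepsilon$.

Group the indices into the classes $\mathcal J_l=\{j:2^{l-1}<\rho_j\le2^l\}$. Let $j'$ be the largest index of a nonempty class. Since $I$ is nondecreasing,
\[
\sum_{j\in\mathcal J_l}\frac{2^j}{\rho_j}\le\frac{2^{j'+1}}{2^{l-1}}\le\frac14\cdot\frac{\E I(2^l)}{2^l}.
\]
Summing over $l$ and using \eqref{eq:budget} gives $\sum_j2^j/\rho_j\le m\varepsilon$. \hfill\IEEEQED

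\subsection{Proof of Theorem \ref{thm:spread}}\label{app:spread}

There are at least $\frac12\log_2N$ powers of two $\kappa\in[1,\sqrt N]$. By \eqref{eq:budget}, for at least half of them the number $P=N/\kappa$ satisfies $\E I(P)\le16\varepsilon P/\log_2N$. Fix such a $\kappa$. For large $N$ we have $\varepsilon P\ge N^{1/4}\ge\log_2N$, so
\begin{equation}\label{eq:IP}
1+\E I(P)\le17\varepsilon P/\log_2N .
\end{equation}
Let $T$ be the supremum of $T(\bh)$ over channels with $K\le8\kappa$ and $\rho\ge\rho_{\min}$. We may assume that $T$ is finite, in which case it is attained.

Let $\bw_i$ be the beams of the scheme. Consider the random channel
\[
\bh=\Gamma\big(\sqrt P\,\ff_\theta+\mathbf b\big),\qquad \mathbf b\sim\mathcal{CN}(0,\mathbf I_N),
\]
where $\mathbf b$ is independent of the scheme and the constant $\Gamma>0$ satisfies $0.81\Gamma^2P\ge\rho_{\min}$. Since $P\ge\sqrt N$, the bounds
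\[
\|\mathbf b\|^2\le2N,\qquad \max_i|\mathbf b^H\ff_i|^2\le P/100,\qquad \max_i|\mathbf b^H\bw_i|^2\le P/100
\]
hold with probability $1-o(1)$, uniformly over schemes. The first two depend only on $\mathbf b$. They imply $\rho\ge0.81\Gamma^2P$ and $\|\bh\|^2\le6\Gamma^2N$, so $K\le8\kappa$. Hence, for large $N$, with probability at least $1/2$ all three bounds hold and the scheme succeeds within $T$ probes. On that event,
\[
|\ff_\theta^H\hat\bw|\ge\sqrt{0.405}-0.1>1/\sqrt5 .
\]

Given the shape, the beams $\bw_i$ are orthonormal, so the variables $\mathbf b^H\bw_i$ are independent $\mathcal{CN}(0,1)$. Thus the numbers $\lambda(\bw_i)/\Gamma^2$ have the same joint law as one probe of each beam on the single-path channel $\sqrt P\,\ff_\theta$ with $\sigma=0$.

We can therefore run the scheme on that single-path channel by simulation. When it first requests beam $i$, probe that beam once and treat $\Gamma^2$ times the result as $\lambda(\bw_i)$. Generate all RSS values of beam $i$ from \eqref{eq:rss}, whose law depends only on the gain. The simulation satisfies the hypothesis of Lemma \ref{lem:info} with SNR $P$ and $\sigma=0$. So $T(1+\E I(P))\ge N/32$, and \eqref{eq:IP} gives $T\ge\kappa\log_2N/(544\varepsilon)$. \hfill\IEEEQED

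\subsection{Proof of Proposition \ref{prop:paths}}\label{app:paths}

For paths on the grid, at most $L$ of the $x_i$ are nonzero, so $K\le L$. In general, $K$ is continuous in $\bh\ne0$, so we may assume that no path lies on the grid. Since $K\le N$, we may also assume $N\ge6\pi L$. Normalize $\max_i|x_i|=1$, so that $K=\sum_i|x_i|^2$.

Put $z_i=e^{2\pi\iota i/N}$ and $\zeta_l=e^{\iota\vartheta_l}$. Summing geometric series and using $z_i^N=1$ gives
\[
x_i=\sum_{l=1}^L\frac{N^{-1/2}\,\bar\alpha_l\zeta_l(\zeta_l^{-N}-1)}{z_i-\zeta_l}=\frac{\Phi(z_i)}{\prod_l(z_i-\zeta_l)},
\]
where $\Phi$ is a polynomial of degree at most $L-1$. We move the poles off the unit circle. Let $\omega=6\pi L/N\le1$ and $t=1+\omega$, and define
\[
R(z)=\frac{t^{L/2}\Phi(z)}{\prod_l(z-t\zeta_l)},\qquad B(z)=\prod_l\frac{1-t\bar\zeta_lz}{z-t\zeta_l}.
\]
On the circle, $|B|=1$ and $|z-t\zeta_l|^2=t|z-\zeta_l|^2+\omega^2$. Hence
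\begin{equation}\label{eq:xR}
|x_i|^2=|R(z_i)|^2\prod_l\Big(1+\frac{\omega^2}{t|z_i-\zeta_l|^2}\Big),
\end{equation}
and in particular $|R(z_i)|\le1$.

\textbf{Step 1: $R$ is bounded on the circle.} We use the Bernstein inequality of Li, Mohapatra and Rodriguez \cite{lmr}. For a rational function with $L$ prescribed poles outside the closed unit disc and numerator degree at most $L$, it states that $|R'(z)|\le|B'(z)|\,\|R\|_\infty$ on the circle. Here $B$ is the Blaschke product of the poles, and $\|R\|_\infty$ is the maximum of $|R|$ on the circle. We have
\[
|B'(z)|=\sum_l\frac{t^2-1}{|z-t\zeta_l|^2}\le\frac{3L}{\omega},\qquad \int_0^{2\pi}|B'(e^{\iota\phi})|\,d\phi=2\pi L .
\]
Every point of the circle is within arc length $\pi/N$ of some $z_i$. So $\|R\|_\infty\le1+\|R\|_\infty/2$, that is, $\|R\|_\infty\le2$. It follows that $|R|^2$ has total variation at most $16\pi L$ on the circle.

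\textbf{Step 2: The energy of $R$.} Let $\langle\cdot\rangle$ denote the mean over the circle. On the circle,
\[
\overline{R(z)}B(z)=\frac{t^{L/2}z^L\,\overline{\Phi(1/\bar z)}}{\prod_l(z-t\zeta_l)} .
\]
The right side is analytic on the closed disc and vanishes at $0$. Hence $\langle|R|^2B\rangle=0$. Also $\langle B\rangle=B(0)$ has modulus $t^{-L}$. Choose $\upsilon$ with $|\upsilon|=1$ and $\upsilon B(0)=t^{-L}$. Since $1-\re(\upsilon B)\ge0$,
\[
\langle|R|^2\rangle=\big\langle|R|^2(1-\re(\upsilon B))\big\rangle\le4(1-t^{-L})\le4L\omega .
\]
Comparing each $|R(z_i)|^2$ with the mean of $|R|^2$ over the arc from $z_i$ to $z_{i+1}$ gives
\[
\sum_i|R(z_i)|^2\le N\langle|R|^2\rangle+16\pi L\le40\pi L^2 .
\]

\textbf{Step 3: Returning to $x$.} Call $i$ \emph{near} if $\sum_l\omega^2/|z_i-\zeta_l|^2>1$. A near index satisfies $\sum_l\min\{1,\omega^2/|z_i-\zeta_l|^2\}\ge1$. For each $l$,
\[
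\sum_i\min\Big\{1,\frac{\omega^2}{|z_i-\zeta_l|^2}\Big\}\le2+2\sum_{k\ge1}\min\Big\{1,\frac{(\omega N/4)^2}{k^2}\Big\}\le2+6\pi L .
\]
So at most $L(2+6\pi L)$ indices are near, and each has $|x_i|^2\le1$. For every other index, \eqref{eq:xR} gives $|x_i|^2\le e|R(z_i)|^2$. Thus $K\le L(2+6\pi L)+40\pi eL^2$. \hfill\IEEEQED

\end{document}
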